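# Accelerated First-Order Algorithm for Bilinear Zero-Sum Games on Arbitrary Networks: Near-Optimal Randomized Complexity via Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Accelerated saddle point dynamics let each of two players respond to a predicted position of the other. We study what this acceleration costs when $N$ players interact on a network and each observes only the gradient of its total cost. Actions are unconstrained, private costs are $\mu$-strongly convex and $L$-smooth, and the couplings are bilinear and zero-sum, with norm at most $c\le L$. For every network, we show that the dimension-free randomized complexity is $(\sqrt{L/\mu}+\theta c/\mu)\log(1/\varepsilon)$, up to factors polylogarithmic in $N$. The number $\theta$ depends only on the network and on $L/c$, and is given by an approximate version of the minrank problem of index coding. Neither the clique number nor the chromatic number determines it. With further logarithmic factors, the result extends to merely convex costs.

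**Keywords:** Accelerated method, zero-sum network game, oracle complexity, index coding, saddle-point problem.

## 1. INTRODUCTION

A bilinear saddle point problem is a game between two players with convex private costs and a zero-sum coupling. Placing one such coupling on each edge of a graph gives a zero-sum network game, or polymatrix game (see Cai et al. (2016)). Its equilibria are the zeros of $G(z)=\nabla F(z)+Sz$, where $F$ is the sum of the private costs and $S$ is skew-symmetric. In the usual model of learning in games, the players do not know their cost functions. They act, and each receives its own block of $G$ (see Mertikopoulos and Zhou (2019)).

The optimal rates are known when $\nabla F$ and $S$ can be evaluated separately. If $F$ is $L$-smooth and $\|S\|\le c$, the rate is $O(L/T^2+c/T)$. With strong convexity $\mu$, the complexity is $O((\sqrt{L/\mu}+c/\mu)\log(1/\varepsilon))$ (see Chen et al. (2017); Chen and Wei (2023)). Ouyang and Xu (2021) and Zhang et al. (2022) proved matching lower bounds, and Nguyen et al. (2026) treated many blocks, again with separate oracles. For a single oracle and two players, Podlipnova et al. (2027) showed that nonlinear coupling is polynomially harder than bilinear coupling. Shugart and Altschuler (2025) showed that two-player structure gains a constant factor over general monotone operators on quadratic problems. None of these results describes how a network affects acceleration when only $G$ is observed.

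The difficulty is visible in continuous time. Zeng et al. (2020) obtained an $O(1/t^2)$ gap for two players from a flow that reads, in our notation,

$$\ddot z+\frac{\alpha}{t}\dot z+G(z)+\frac t2S\dot z=0 \tag{1}$$

(see He and Fang (2026) for later developments). They realize the derivative feedback $S\dot z$ by evaluating each player's gradient at its own present position and the opponent's predicted position. This takes two joint actions. On a network, the same device takes one joint action for each colour of a proper colouring.

We therefore ask two questions:

(1) On a given network, how many rounds of gradient feedback are needed to approach the equilibrium?

(2) Is colouring the right way to organize the derivative feedback, and if not, what is?

Our contributions are as follows.

- We introduce a quantity $\theta$ that measures how small a low-rank matrix with unit diagonal can be on the edges of the network. We give a randomized algorithm that uses $O((\sqrt{L/\mu}+\theta(c/\mu)\log^2N)\log(1/\varepsilon))$ rounds. Each player needs only its own feedback and public coins.
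- For every network, we prove that all randomized algorithms need $\Omega((\sqrt{L/\mu}+\theta(c/\mu)/\log N)\log(1/\varepsilon))$ rounds in high dimension. This holds even for quadratic costs and a central coordinator.
- We show that colouring gives the right answer, up to constants, when the clique and chromatic numbers coincide. In general it does not: some networks have polynomial chromatic number and $\theta=O(\sqrt{\log N})$. Others have no clique of size four, yet $\theta$ is polynomial in $N$ when $L/c$ is large.

Section 2 sets up the problem and the algorithm. Section 3 states the two bounds, Section 4 evaluates them on examples, and Section 5 concludes. The main proofs are in the appendices.

## 2. PROBLEM FORMULATION AND ALGORITHM

### 2.1 Notation

$\Gamma$ is a simple graph on $\{1,\dots,N\}$ with at least one edge. Its clique number is $\omega$ and its chromatic number is $\chi$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbf 1$ is the all-ones vector. For $z=(z_1,\dots,z_N)$, the projection $P_i$ keeps block $i$. For $a\in\mathbb R^N$, we write $a\odot z=(a_1z_1,\dots,a_Nz_N)$. The letter $C$ denotes absolute constants that may change from line to line.

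### 2.2 Problem Formulation

Player $i$ chooses $z_i\in\mathbb R^{d_i}$ and pays

$$f_i(z_i)+\sum_j z_i^\top S_{ij}z_j .$$

Here $S_{ji}=-S_{ij}^\top$, and $S_{ij}=0$ unless $ij$ is an edge of $\Gamma$. Put $F(z)=\sum_if_i(z_i)$ and $G(z)=\nabla F(z)+Sz$.

*Assumption 1.* Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\|S\|\le c$. The constants satisfy $0<2\mu\le L$ and $\rho:=L/c\ge1$.

The equilibrium $z^*$ is the unique zero of $G$. We measure error by

$$Q(z)=F(z)-F(z^*)-\langle\nabla F(z^*),z-z^*\rangle\ \ge\ \tfrac\mu2\|z-z^*\|^2 .$$

For two players with saddle function $\mathcal L$, this is the gap $\mathcal L(x,y^*)-\mathcal L(x^*,y)$ of Zeng et al. (2020).

In one *round*, an algorithm picks any $z$ and observes $G(z)$ exactly. It knows $\Gamma,\mu,L,c$ and the dimensions, and it may be adaptive and randomized. Let $T_\Gamma(\varepsilon)$ be the least number of rounds that suffices, in all dimensions, to output $\hat z$ with $Q(\hat z)\le\varepsilon Q(0)$ with probability at least $3/4$ on every game satisfying Assumption 1.

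*Remark 1.* A player who knew $f_i$ could subtract $\nabla f_i$ from its feedback, and the separate-oracle rates would apply. Our subject is the case in which only the total gradient is available. ◊

We now define the network quantity. A *code of length $m$* is a matrix $X\in\mathbb R^{N\times N}$ with unit diagonal and rank at most $m$. A *weighting* is a symmetric matrix $w\ge0$, supported on the edges, with $\sum_{i,j}w_{ij}=1$. Set

$$\Delta(m)=\sup_w\ \inf_{X\text{ of length }m}\Big(\sum_{i,j}w_{ij}X_{ij}^2\Big)^{1/2},\qquad 
\theta=\max_{m\ge1}\ \min\Big\{m\Delta(m),\ \frac\rho m\Big\}. \tag{2}$$

Let $r$ be the least $m$ with $\Delta(m)=0$.

Any assignment of $m$ colours gives a code, with $X_{ij}=1$ for equal colours and $X_{ij}=0$ otherwise. A proper colouring shows that $r\le\chi$, and a uniformly random one shows that $\Delta(m)\le m^{-1/2}$. Also $\Delta(1)=1$, because a code of rank one has $X_{ij}X_{ji}=1$. Hence

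$$1\le\theta\le\min\{\sqrt r,\ \rho^{1/3}\}. \tag{3}$$

*Remark 2.* The least length of a code that vanishes on all edges is the real minrank of the complement of $\Gamma$. It was introduced by Haemers (1979) and governs linear index coding (see Bar-Yossef et al. (2011); Jafar (2014)). The function $\Delta$ records how much interference a shorter code must leave. ◊

### 2.3 Accelerated Algorithm

A code lets the players estimate $Sv$, and so supplies the derivative feedback.

*Lemma 1.* Let $\delta>0$ and $\Delta(m)\le\delta$. There is a random matrix $M$, taking finitely many values and depending only on $(\Gamma,m,\delta)$, such that $\hat S=(M_{ij}S_{ij})$ satisfies

$$\mathbb E\,\hat Sv=Sv,\qquad \mathbb E\|\hat Sv-Sv\|^2\le3\delta^2c^2\|v\|^2\quad\text{for all }v. \tag{4}$$

For any prescribed $\eta>0$, the players can compute $\hat Sv+\xi$ in $m+2$ rounds, where $\mathbb E\|\xi\|^2\le\eta^2\|v\|^2$. Each player obtains its block from its own feedback and public coins. For quadratic costs, $\xi=0$.

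The algorithm uses short codes often and long codes rarely. Put

$$\gamma=\max\Big\{\mu,\frac{c^2\theta^2}{L}\Big\},\quad h=\min\Big\{\frac1{1000c},\frac1{4\sqrt{L\gamma}}\Big\},\quad \tau=h\gamma,\quad K=\Big\lceil\frac8{\mu h}\Big\rceil .$$

By (3), $\gamma\le L$, so $\tau\le1/4$. Let $n$ be the largest integer in $[1,\lceil\log_2r\rceil]$ with $2^{n+1}\gamma\le c$, and let $n=0$ if there is none. For $0\le l\le n$, define

$$m_l=\min\{r,4^l,\lceil\theta2^l\rceil\},\quad \gamma_l=100c\,2^{-l},\quad \zeta_l=(m_l2^{-l})^{1/2},\quad Z=\sum_{l=0}^n\zeta_l .$$

The refresh probabilities are $q_0=1$ and $q_l=\min\{1,h\gamma_lZ/\zeta_l\}$ for $l\ge1$. They are nonincreasing in $l$. Let $\hat S_l$ be the estimator of Lemma 1 with length $m_l$ and accuracy

$$\delta_l=2^{-l}\ \ (l<n),\qquad \delta_n=\min\{2^{-n},4\gamma/c\}.$$

Appendix A checks that $\Delta(m_l)\le\delta_l$. Every call to an estimator uses fresh randomness.

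An *epoch* starts from $u^0=z^0$. Take $j_0=n$, and for $k\ge1$ draw independent levels $j_k\in\{0,\dots,n\}$ with $\Pr(j_k\ge l)=q_l$. Let $k(l)$ be the last iteration, up to and including $k$, whose level is at least $l$. For $k=0,\dots,K-1$, compute

$$y^k=z^k+\tau(u^k-z^k),\qquad v^k=u^k-y^k, \tag{5a}$$

$$s_l^k=\hat S_l\big(v^{k(l)}-v^{k(l+1)}\big)\ \text{ if } l\le j_k,\qquad s_l^k=s_l^{k-1}\ \text{ otherwise}, \tag{5b}$$

$$\hat u^k=u^k-h\Big[G(y^k)+\sum_{l=0}^ns_l^k+\gamma(\hat u^k-z^k)+\sum_{l=0}^n\gamma_l(u^k-u^{k(l)})\Big], \tag{5c}$$

$$z^{k+1}=z^k+\tau(\hat u^k-z^k),\qquad u^{k+1}=\hat u^k-h\hat S_0(\hat u^k-u^k). \tag{5d}$$

Here $v^{k(n+1)}:=0$, and (5c) is solved for $\hat u^k$ by a division by $1+\tau$. The epoch returns $\bar z=K^{-1}\sum_{k<K}z^k$, which starts the next epoch.

*Remark 3.* Without estimation errors and the last sum in (5c), this is a discretization of $\ddot z+2\gamma\dot z+\gamma G(z)+S\dot z=0$, a constant-coefficient form of (1). The last sum adds damping on each time scale, which absorbs the error of the code used on that scale. ◊

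## 3. MAIN RESULTS

### 3.1 Analysis of Algorithm (5)

Define

$$\Lambda=1+\log_2\min\{r/\theta^2,\ \rho/\theta^3\}.$$

By (3), $1\le\Lambda\le1+\log_2N$.

*Theorem 1.* Suppose Assumption 1 holds, and let $\eta$ in Lemma 1 be small enough in terms of $(\Gamma,\mu,L,c)$.

(i) An epoch of (5) gives $\mathbb E\,Q(\bar z)\le\frac23Q(z^0)$. Its expected number of rounds is at most $C(\sqrt{L/\mu}+\Lambda^2\theta c/\mu)$.

(ii) For $0<\varepsilon\le1/2$,

$$T_\Gamma(\varepsilon)\le C\Big(\sqrt{\frac L\mu}+\Lambda^2\theta\,\frac c\mu\Big)\log\frac1\varepsilon .$$

### 3.2 Analysis of Arbitrary Algorithms

The same quantity limits every algorithm on every network.

*Theorem 2.* There is an absolute constant $\varepsilon_0>0$ such that, under Assumption 1 and for $0<\varepsilon\le\varepsilon_0$,

$$T_\Gamma(\varepsilon)\ge\frac1C\Big(\sqrt{\frac L\mu}+\Big(1+\frac\theta{\log N}\Big)\frac c\mu\Big)\log\frac1\varepsilon .$$

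The bound already holds for quadratic costs with any prescribed $\|z^*\|>0$. If $\Gamma$ is connected, $\log N$ may be replaced by the radius of $\Gamma$.

### 3.3 Discussion of Results

The two theorems also cover the merely convex setting of (1).

*Corollary 1.* Let the $f_i$ be convex and $L$-smooth, let $\|S\|\le c\le L$, and suppose there is an equilibrium with $\|z^*\|\le R$. For $0<\varepsilon\le\varepsilon_0L/4$, the randomized complexity of reaching $Q(\hat z)\le\varepsilon R^2$ is

$$\sqrt{L/\varepsilon}+\theta c/\varepsilon,$$

up to factors polynomial in $\log N$ and $\log(L/\varepsilon)$.

*Proof.* For the lower bound, apply Theorem 2 with accuracy $\varepsilon_0$, $\mu=2\varepsilon/\varepsilon_0$ and $\|z^*\|=R$. Then $\varepsilon R^2\le\varepsilon_0Q(0)$.

For the upper bound, take $\mu=\varepsilon/6$ and let $z_\mu$ be the zero of $G(z)+\mu z$. Monotonicity gives $\|z_\mu\|\le R$ and $\|z_\mu-z^*\|\le R$. Replacing $L$ by $2L$ at most doubles $\theta$. So Theorem 1 yields $\|\hat z-z_\mu\|\le\mu R/L$ within the stated number of rounds. It follows that $\|G(\hat z)\|\le3\mu R$, and

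$$Q(\hat z)\le\langle G(\hat z),\hat z-z^*\rangle\le6\mu R^2. \qquad\square$$

Thus, up to logarithms, the optimal rate on $\Gamma$ is $L/T^2+\theta c/T$. The network leaves the accelerated term unchanged and multiplies the coupling term by $\theta$.

The proofs build on several known ideas.

(1) Colourings and random signs are classical tools for probing matrices (see Coleman and Moré (1983); Bekas et al. (2007)). Our treatment of nonquadratic costs in Lemma 1 is a square-function estimate of the type in Dorronsoro (1985).

(2) Algorithm (5) combines the correction step of Tseng (2000), anchored variance reduction (see Carmon et al. (2019); Alacaoglu and Malitsky (2022)), and the multilevel allocation of Giles (2008).

(3) Lemma 2 reduces arbitrary algorithms to span algorithms, in the spirit of Chewi et al. (2023). Podlipnova et al. (2027) hide long links of a chain by a nonlinear coupling. Our instances are linear, and they hide each link among decoys supplied by the neighbours.

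## 4. EXAMPLES

*Example 1 (colouring is right).* Suppose $\omega=\chi$, as in every perfect graph. A $t\times t$ matrix with unit diagonal and rank at most $m$ satisfies

$$\|X\|_F^2\ge(\operatorname{tr}X)^2/m=t^2/m. \tag{6}$$

The uniform weighting on a largest clique therefore gives $\Delta(m)^2\ge1/(2m)$ for $m\le\omega/2$. Taking $m=\lfloor\min\{\omega/2,\rho^{2/3}\}\rfloor$ and using (3), we get $\theta\asymp\min\{\sqrt\chi,\rho^{1/3}\}$ and $\Lambda\le C$. Now apply Theorem 1 to $\Gamma$, and Theorem 2 to the clique, which has radius one. For $\varepsilon\le\varepsilon_0$ we obtain, up to absolute constants,

$$T_\Gamma(\varepsilon)\asymp\Big(\sqrt{L/\mu}+\min\{\sqrt\chi,(L/c)^{1/3}\}\,\frac c\mu\Big)\log\frac1\varepsilon .$$

*Example 2 (coding beats colouring).* Let $d$ be a multiple of four. Take the $N=2^d$ vectors of $\{\pm1\}^d$ as players, and join two of them when they are orthogonal. Frankl and Rödl (1987) proved that independent sets of this graph have size at most $(2-c_0)^d$, for an absolute $c_0>0$. Hence $\chi\ge N^{1/C}$.

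However, $X_{ij}=\langle i,j\rangle/d$ is a code of length $d$ that vanishes on every edge, so $r\le d$. The definition of $\Lambda$ gives $\Lambda^2\theta\le C\sqrt r$. The factor in Theorem 1 is therefore $O(\sqrt{\log N})$.

*Example 3 (hardness without cliques).* Include each edge independently with probability $q\ge(\log N)/N$. We claim that, with probability tending to one,

$$\theta\ge C^{-1}\min\{(qN/\log N)^{1/4},\ \rho^{1/3}\}. \tag{7}$$

For $q=N^{-3/4}$ the graph has no clique of size four with high probability, yet $\theta$ is polynomial in $N$ when $\rho$ is large.

To prove (7), let $X$ have length $m\le N/8$, and put $g_{ij}=\min\{1,\max(X_{ij}^2,X_{ji}^2)\}$. The average of $g$ over all pairs is at least $1/(64m)$. Otherwise some set of $8m$ vertices has total $g$ below $m/2$. Delete one vertex from each of its pairs with $g_{ij}=1$. What remains is a submatrix of size $t>7m$ with squared Frobenius norm at most $t+m$, contradicting (6).

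By Warren (1968), $s$ polynomials of degree at most $D$ in $k\le s$ variables have at most $(4eDs/k)^k$ strict sign patterns. Factor $X$ through $\mathbb R^m$, and treat a threshold $x\in(0,1)$ as one more variable. It follows that there are at most $N^{CNm}$ level sets $A=\{g>x\}$.

For a fixed $A$, exponential Markov gives $\Pr(|A\cap\Gamma|<q|A|/2-b)\le e^{-b}$. So, with high probability, for all $m$ and all such $A$,

$$|A\cap\Gamma|\ge q|A|/2-CNm\log N .$$

Also, with high probability, $\Gamma$ has at most $qN^2$ edges. Integrating over $x$ and using the uniform weighting gives $\Delta(m)^2\ge1/(Cm)$ whenever $m\le C^{-1}\sqrt{qN/\log N}$. Together with $\theta\ge1$, this proves (7).

## 5. CONCLUSIONS

For smooth convex costs and bilinear zero-sum couplings, we have determined the randomized complexity of learning from gradient feedback on every network, up to logarithmic factors. The network enters through an approximate index coding problem.

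The result counts rounds in exact arithmetic. It does not bound the offline work of finding good codes, and the hard instances have very large dimension. The logarithmic gaps, the deterministic complexity on general networks, and the exact order of $\theta$ for random graphs are not settled here.

## Appendix A. PROOFS OF LEMMA 1 AND THEOREM 1

**Step (i): Proof of Lemma 1.** Consider the convex hull of the vectors $((X_{ij}^2+X_{ji}^2)/2)_{ij\in\Gamma}$ over all codes of length $m$. It contains a point whose coordinates are all below $3\delta^2/2$. Otherwise a separating hyperplane would give a weighting that shows $\Delta(m)^2\ge3\delta^2/2$. Hence some finitely supported random code has $\mathbb EX_{ij}^2\le3\delta^2$ on every edge, in both directions.

Let $\sigma_i$ be independent uniform signs, and put $M_{ij}=1-\sigma_i\sigma_jX_{ij}$. Since $S_{ii}=0$, the estimator is unbiased. Cross terms vanish in expectation, so

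$$\mathbb E\|\hat Sv-Sv\|^2=\sum_{i,j}\mathbb EX_{ij}^2\,\|S_{ij}v_j\|^2\le3\delta^2\sum_j\|SP_jv\|^2\le3\delta^2c^2\|v\|^2 .$$

The matrix $M$ has zero diagonal and rank at most $m+1$. Write $M_{ij}=\sum_{k=1}^{m+1}b_i^ka_j^k$. For scalars $t$ and $s>0$, player $i$ can form, from $m+2$ rounds,

$$\sum_kb_i^k\,\frac{G_i(tv+s\,a^k\odot v)-G_i(tv)}s=(\hat Sv)_i+\xi_i .$$

Here

$$\xi_i=\sum_kb_i^k\,\frac{g_i(t+sa_i^k)-g_i(t)}s,\qquad g_i(t)=\nabla f_i(tv_i).$$

If $g_i$ is affine, then $\xi_i=M_{ii}g_i'=0$.

In general, fix $s_0>0$ with all $s_0|a_i^k|\le1$. Draw $t$ uniformly from $[0,1]$, and $\log(s_0/s)$ uniformly from $[0,U]$. Only the values of $g_i$ on $[-1,2]$ matter, so make $g_i$ constant on each side of that interval. Then $\|g_i'\|_{L^2}^2\le3L^2\|v_i\|^2$.

As a function of $t$, the error $\xi_i$ is obtained from $g_i'$ by the Fourier multiplier $\psi_i(s\,\cdot)$, where

$$\psi_i(x)=\sum_kb_i^k\,\frac{e^{\mathrm i a_i^kx}-1}{\mathrm ix}.$$

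This function is $O(|x|)$ at zero, because $M_{ii}=0$, and it is $O(1/|x|)$ at infinity. By Plancherel's theorem,

$$\mathbb E\big[\|\xi_i\|^2\mid M\big]\le\frac{3L^2\|v_i\|^2}U\int_0^\infty|\psi_i(x)|^2\frac{dx}x .$$

The integral is finite and $M$ takes finitely many values. A large $U$ therefore completes the proof. □

**Step (ii): Parameters and cost.** For $1\le l\le n$, the integer $m=\lceil\theta2^l\rceil$ satisfies $m<\theta2^{l+1}\le\theta c/\gamma\le\rho/\theta$. By (2), this forces $m\Delta(m)\le\theta$, so $\Delta(m)\le2^{-l}$. The lengths $4^l$ and $r$ satisfy the same bound. Hence $\Delta(m_l)\le2^{-l}$ for all $l\le n$.

If $n<\lceil\log_2r\rceil$, then $2^{-n}<4\gamma/c$. Otherwise $m_n=r$. In both cases $\Delta(m_n)\le\delta_n$.

Next, $\zeta_l^2\le\min\{2^l,2\theta,r2^{-l}\}$. The levels with $2^l\le\theta$ or $2^l\ge r/\theta$ contribute at most $C\sqrt\theta$ to $Z$. There are at most $\Lambda$ other levels, since $2^n\le\rho/\theta^2$. Thus $Z^2\le C\Lambda^2\theta$.

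At $k=0$ all arguments in (5b) vanish, so that step is free. Each iteration then uses at most $C(1+\sum_{l\ge1}q_lm_l)\le C(1+hcZ^2)$ rounds in expectation. Since $K\le9/(\mu h)\le C(\sqrt{L/\mu}+\theta c/\mu)$, the cost in part (i) follows.

We will also use

$$\sum_{l:\,q_l<1}\frac{h\gamma_l}{q_l}\le1,\qquad \tau\le h\gamma_l\le q_l\ \text{ whenever } q_l<1. \tag{A.1}$$

**Step (iii): Energy inequality.** Assume first that $\xi=0$ in every call. Translate so that $z^*=0$, which gives $G(z)=\nabla Q(z)+Sz$. Put

$$d^k=\hat u^k-u^k,\qquad e_l^k=s_l^k-S(v^{k(l)}-v^{k(l+1)}).$$

The arguments of the estimators sum to $v^k$, so

$$G(y^k)+\sum_ls_l^k=\nabla Q(y^k)+Su^k+\sum_le_l^k .$$

We drop the index $k$ and mark the next iterate by $+$. The following four relations hold:

$$\mathbb E\|u^+\|^2\le\mathbb E\big[\|\hat u\|^2+2h\langle Su,\hat u\rangle+4h^2c^2\|d\|^2\big],$$

$$Q(z^+)\le(1-\tau)Q(z)+\tau\langle\nabla Q(y),\hat u\rangle+\tfrac12L\tau^2\|d\|^2,$$

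$$2\tau\langle\hat u-z,\hat u\rangle\ge\tau\|\hat u-z\|^2+\|z^+\|^2-\|z\|^2,$$

$$2\langle u-u^{k(l)},\hat u\rangle=\|\hat u-u^{k(l)}\|^2-\|d\|^2+\|u\|^2-\|u^{k(l)}\|^2 .$$

The first follows from (4), (5d) and skew-symmetry. The second uses smoothness with $z^+-y=\tau d$, followed by the tangent inequality of $Q$ at $y$, evaluated at $z$ and at $0$. The third uses convexity of $\|\cdot\|^2$, and the fourth is an identity.

Define $V=\|u\|^2+\|z\|^2+(2/\gamma)Q(z)$. Take the inner product of (5c) with $2\hat u$ and insert the four relations. Since $4h^2c^2+L\gamma h^2+h\sum_l\gamma_l\le1/2$, we obtain

$$\begin{aligned}\mathbb E\Big[&V^+-V+2hQ(z)+\tfrac12\|d\|^2+\tau\|\hat u-z\|^2\\&+h\sum_l\gamma_l\big(\|\hat u-u^{k(l)}\|^2+\|u\|^2-\|u^{k(l)}\|^2\big)\Big]\le-2h\sum_l\mathbb E\langle e_l,\hat u\rangle .\end{aligned}\tag{A.2}$$

With sums over $0\le k<K$, write

$$A_l=\sum_k\mathbb E\|\hat u^k-u^{k(l)}\|^2,\quad B=\sum_k\mathbb E\|\hat u^k-z^k\|^2,\quad D=\sum_k\mathbb E\|d^k\|^2 .$$

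The level $j_k$ is independent of $u^k$ and of the past. So $\alpha_k=\mathbb E\|u^{k(l)}\|^2$ obeys $\alpha_k=q_l\mathbb E\|u^k\|^2+(1-q_l)\alpha_{k-1}$, and therefore

$$\sum_k\alpha_k\le\sum_k\mathbb E\|u^k\|^2+(1/q_l-1)\|u^0\|^2 .$$

Conditioning on the whole level sequence and using (4) gives $\mathbb E\langle e_l^k,u^{k(l)}\rangle=0$. Hence

$$-2\mathbb E\langle e_l^k,\hat u^k\rangle\le\frac{\gamma_l}2\mathbb E\|\hat u^k-u^{k(l)}\|^2+\frac2{\gamma_l}\mathbb E\|e_l^k\|^2 .$$

Summing (A.2) and using (A.1), we find

$$2h\sum_k\mathbb EQ(z^k)+\frac D2+\tau B+\frac h2\sum_l\gamma_lA_l\le3\|z^0\|^2+\frac2\gamma Q(z^0)+\mathcal E, \tag{A.3}$$

where $\mathcal E=\sum_{l,k}(2h/\gamma_l)\,\mathbb E\|e_l^k\|^2$.

**Step (iv): The coding error.** For $0\le l\le n+1$, let

$$W_l=\sum_k\mathbb E\|v^{k(l)}-(\hat u^k-y^k)\|^2 .$$

By (4), $\sum_k\mathbb E\|e_l^k\|^2\le6c^2\delta_l^2(W_l+W_{l+1})$. We have $c\delta_l\le\gamma_l/100$, $\gamma_{l-1}=2\gamma_l$ and $c\delta_n\le4\gamma$. Thus

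$$\mathcal E\le0.0036\,h\sum_{l\le n}\gamma_lW_l+0.48\,\tau W_{n+1}. \tag{A.4}$$

Since $\hat u-y=(1-\tau)(\hat u-z)+\tau d$, we have $W_{n+1}\le B+D$. For $l\le n$ we have $W_l\le2A_l+2Y_l$, where $Y_l=\sum_k\mathbb E\|y^k-y^{k(l)}\|^2$.

To bound $Y_l$, note that

$$y^{k+1}-y^k=\tau\big[(\hat u^{k+1}-z^{k+1})-d^{k+1}+d^k\big].$$

Hence $Y:=\sum_{k<K-1}\mathbb E\|y^{k+1}-y^k\|^2\le3\tau^2(B+2D)$. Independence of the next level and Minkowski's inequality give

$$\sqrt{Y_l}\le\sqrt{1-q_l}\,\big(\sqrt{Y_l}+\sqrt Y\big).$$

So $Y_l\le4Y/q_l^2$, and $Y_l=0$ if $q_l=1$. By (A.1), $h\sum_l\gamma_lY_l\le12\tau(B+2D)$. Substituting in (A.4),

$$\mathcal E\le0.01\,h\sum_l\gamma_lA_l+0.6\,\tau B+0.7\,\tau D .$$

As $\tau\le1/4$, the left side of (A.3) absorbs $\mathcal E$. Since $\gamma\ge\mu$, we get $2h\sum_k\mathbb EQ(z^k)\le(8/\mu)Q(z^0)$. Convexity and the choice of $K$ give $\mathbb EQ(\bar z)\le Q(z^0)/2$.

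**Step (v): Nonquadratic costs and restarts.** Couple the actual epoch with the one in which $\xi=0$. An epoch consists of boundedly many linear combinations, evaluations of the $2L$-Lipschitz map $G$, and applications of linear maps $\hat S_l$ to differences of iterates. Their number and Lipschitz constants are bounded in terms of $(\Gamma,\mu,L,c)$ alone.

By induction over these operations, for $\eta\le1$ the two outputs differ in root mean square by at most $C'\eta\|z^0-z^*\|$, where $C'$ depends only on those parameters. The function $\sqrt Q$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla Q\|^2\le2LQ$. A small $\eta$ therefore changes the factor $1/2$ to at most $2/3$. This proves (i).

For (ii), run $\lceil\log_{3/2}(8/\varepsilon)\rceil$ epochs from $0$. Stop if the number of rounds would exceed eight times its expectation. Two uses of Markov's inequality give success with probability at least $3/4$. □

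## Appendix B. PROOF OF THEOREM 2

We use linear games $G(z)=Jz-g$, with $J=D+S$ and $D$ symmetric and block diagonal. Then $Q(0)=g^\top z^*/2$. A player who is not used receives one uncoupled coordinate with cost $\mu x^2/2$.

**Step (i): Reduction to admissible sequences.** Given $z^1,z^2,\dots$, let $\mathcal M_t$ be the smallest subspace that contains $g,Jz^1,\dots,Jz^t$ and is invariant under every $P_i$. Put $\mathcal M_t=\{0\}$ for $t<0$. Call the sequence *admissible* if $z^t\in\mathcal M_{t-1}$ for all $t\ge1$.

*Lemma 2.* Suppose $\operatorname{dist}(z^*,\mathcal M_T)^2\ge E$ for every admissible sequence. Then every randomized algorithm with $T$ rounds has squared distance at least $E/2$ from the equilibrium, with probability at least $1/2$, on some linear game with the same network, constants, $Q(0)$ and $\|z^*\|$.

*Proof.* Let $d=\sum_id_i$ and $m=4d(T+1)$. Let $O=\operatorname{diag}(O_i)$, where the $O_i$ are independent Haar orthogonal maps of $\mathbb R^{d_i}\otimes\mathbb R^m$. Consider

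$$G_O(z)=O^\top\big((J\otimes I_m)Oz-g\otimes e_1\big).$$

Fix the algorithm's seed, and regard its output as query $T+1$.

Let $\mathcal K_i^t$ be spanned by the $i$th blocks of $g\otimes e_1$ and of $Oz^k$ and $OG_O(z^k)$ for $k\le t$. Reveal $O_i^\top$ only on $\mathcal K_i^t$. Each revelation concerns the image or preimage of a vector determined by the past. Hence the unrevealed parts of the $O_i$ remain independent and Haar distributed.

The new component of $(Oz^{t+1})_i$ therefore has a uniform direction in $(\mathcal K_i^t)^\perp$. We can generate that direction by projecting a fresh standard Gaussian $\nu_i^{t+1}\in\mathbb R^{d_i}\otimes\mathbb R^m$. Thus

$$(Oz^{t+1})_i\in\mathcal K_i^t+\mathbb R\nu_i^{t+1}. \tag{B.1}$$

Let $\mathcal U\subset\mathbb R^m$ be the span of the $d(T+1)$ rows of these Gaussians. Then $\mathbb E\|P_{\mathcal U}e_1\|^2=1/4$. With probability at least $1/2$, the vector

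$$\psi=P_{\mathcal U^\perp}e_1/\|P_{\mathcal U^\perp}e_1\|^2$$

satisfies $\|\psi\|^2\le2$.

The map $\Psi=I\otimes\psi^\top$ annihilates every $\nu_i^t$ and sends $x\otimes e_1$ to $x$. It also intertwines $J\otimes I_m$ with $J$ and respects the blocks. By (B.1) and induction, $(\Psi Oz^t)$ is admissible and $\Psi O\hat z\in\mathcal M_T$. Hence

$$E\le\|\Psi O\hat z-z^*\|^2\le2\|\hat z-O^\top(z^*\otimes e_1)\|^2 .$$

Averaging over the seed and then fixing a suitable $O$ proves the lemma. □

By Lemma 2, a bound $T_\Gamma(\varepsilon)\ge C^{-1}K_0\log(1/\varepsilon)$ for $\varepsilon\le\varepsilon_0$ follows if, for each $T$, some linear game satisfies

$$g^\top z^*\le C\mu\|z^*\|^2,\qquad \operatorname{dist}(z^*,\mathcal M_T)^2\ge C^{-1}e^{-CT/K_0}\|z^*\|^2 \tag{B.2}$$

for all admissible sequences. Scaling $g$ gives any prescribed $\|z^*\|$.

**Step (ii): The classical terms.** We use the standard chains (see Nesterov (2004); Zhang et al. (2022)). Identify linear forms with vectors, and write $a\wedge b=ab^\top-ba^\top$. Both chains have coordinates $e_0,\dots,e_s$ and solution $z^*=(\lambda^k)_k$, with $0<\lambda<1$. In both, $\mathcal M_T\subset\operatorname{span}(e_0,\dots,e_T)$. The relative squared distance is therefore at least $\lambda^{2T+2}/2$ for large $s$.

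In the first chain, one player owns all coordinates. Take $\beta=L/8$ and $\beta(1-\lambda)^2=\mu\lambda$. Let $J$ be $\beta$ times the path Laplacian, plus $\mu I+\beta(1-\lambda)e_se_s^\top$. Then $g=\mu e_0/(1-\lambda)$ and $\log(1/\lambda)\le\sqrt{\mu/\beta}$. This gives (B.2) with $K_0=\sqrt{L/\mu}$.

The second chain is needed only if $c\ge\mu$. Its coordinates alternate between the endpoints of an edge. Take $\beta=c/2$ and $\beta(1/\lambda-\lambda)=\mu$, and let

$$J=\mu I+\beta\sum_{k<s}e_k\wedge e_{k+1}+\beta\lambda e_se_s^\top .$$

Then $g=\mu e_0/(1-\lambda^2)$ and $\log(1/\lambda)\le\mu/c$. This gives (B.2) with $K_0=c/\mu$.

We may now assume $\theta\ge8$.

**Step (iii): A hard weighting of small radius.** For a weighting $w$, put $p_i=\sum_jw_{ij}$. Given $\delta>0$ and a subspace $\mathcal V\subset\mathbb R^N$, call vertex $i$ *blocked* if

$$\sum_jw_{ij}a_j^2\ge\delta^2p_ia_i^2\quad\text{for all }a\in\mathcal V. \tag{B.3}$$

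Call $w$ *$(\ell,\delta)$-hard* if, for every $\mathcal V$ of dimension at most $\ell$, the blocked vertices have $p$-mass at least $1/24$.

*Lemma 3.* If $m\Delta(m)\ge8$, there is an $(\ell,\delta)$-hard weighting supported in a ball of $\Gamma$ of radius at most $C\log N$, with

$$2\le\ell\le m,\qquad \delta\le1,\qquad \ell\delta\ge m\Delta(m)/8 .$$

*Proof.* Put $\delta_0=\Delta(m)/4$, $\delta_k=2^k\delta_0$ and $\ell_k=\lfloor m2^{-k}\rfloor$. Let $k_*$ be the largest $k$ with $\delta_k\le1$. Each pair $(\ell_k,\delta_k)$ with $1\le k\le k_*$ satisfies the displayed inequalities. Suppose none of them admits a hard weighting in such a ball. For an arbitrary weighting $w$, we will build a code of length $m$ with squared error at most $12\delta_0^2<\Delta(m)^2$, contradicting (2).

We assign rows in stages. Let $U_k$ be the set of vertices of positive mass that have no row before stage $k$.

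First decompose $U_k$ by ball growing (see Awerbuch (1985)). Choose a heaviest remaining vertex $o$. Take the least $j\ge0$ such that the remaining mass within distance $2j+2$ of $o$ is at most $25/24$ times the remaining mass within distance $2j$. Then $(25/24)^j\le N$. The remaining vertices within distance $2j$ form a cluster $I$. Remove from consideration all vertices within distance $2j+2$, and repeat. Distances are always taken in $\Gamma$.

The closed neighbourhoods of the clusters are disjoint, and each lies in a ball of radius at most $C\log N$. The vertices of $U_k$ outside the clusters have mass at most $p(U_k)/24$.

Restrict $w$ to the edges that meet a cluster $I$. This restriction has total mass at most $2p(I)$ and keeps the rows indexed by $I$. After normalization it is not $(\ell_k,\delta_k)$-hard. So some subspace of dimension at most $\ell_k$ leaves at most $p(I)/12$ of the mass of $I$ blocked.

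Only the restriction of this subspace to the closed neighbourhood of $I$ matters. These neighbourhoods are disjoint, so we can glue spanning vectors across clusters into one subspace $\mathcal V_k$ of dimension at most $\ell_k$. To each unblocked vertex $i$ of a cluster, assign a row $a\in\mathcal V_k$ with $a_i=1$ and $\sum_jw_{ij}a_j^2\le\delta_k^2p_i$. Then $p(U_{k+1})\le p(U_k)/8$.

After stage $k_*$, assign the row $\mathbf 1$ to all other vertices. The resulting matrix has rank at most $1+\sum_k\ell_k\le m$. Its squared error is at most

$$\sum_{k\ge1}4^k\delta_0^2\,8^{1-k}+8^{-k_*}\le8\delta_0^2+4\delta_0^2. \qquad\square$$

Apply Lemma 3 to an $m$ that attains $\theta$. Let $R_0\ge1$ be the radius of a ball containing the support of the hard weighting. We may take $R_0\le C\log N$ or, for connected $\Gamma$, the radius of $\Gamma$.

This ball is not bipartite. Otherwise the indicators of its two sides would span a subspace that blocks no vertex of positive mass. Hence its centre lies on an odd closed walk of length at most $2R_0+1$. Any two of its vertices are therefore joined by a walk of length exactly $H:=4R_0$. From now on, $i$ and $k$ range over vertices of positive mass.

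**Step (iv): The hard game.** Fix $\lambda\in(0,1)$ with $\nu:=1/\lambda-\lambda\le1$. We recursively define a *tree of height $s$ attached to a player $o$*. It has a matrix $J_s$, a unit *port* vector $\pi$ supported on coordinates of neighbours of $o$, and a vector $z_s^*$, such that

$$J_sz_s^*=\pi/\lambda,\qquad \pi^\top z_s^*=1. \tag{B.4}$$

Only the ownership of coordinates depends on $o$. A tree of height zero is one coordinate, owned by a neighbour of $o$, with $J_0=1/\lambda$ and $z_0^*=1$.

A tree of height $s\ge1$ consists of relays and branches.

*Relays.* For each $k$, fix a walk $o=o_0,o_1,\dots,o_H=k$. Introduce coordinates $a_{k,1},\dots,a_{k,H}$, with $a_{k,t}$ owned by $o_t$. Define the linear forms

$$\pi=\sum_k\sqrt{p_k}\,a_{k,1},\qquad \bar a_k=\frac{a_{k,H}}{\sqrt{p_k}},\qquad \tilde a_i=\sum_j\frac{w_{ij}}{p_i}\,\bar a_j .$$

*Branches.* Let $\mathcal N_i=\{i\}\cup\{j:w_{ij}>0\}$. For each $i$ and each $j\in\mathcal N_i$, there is a branch $(i,j)$. It has coordinates $x_{ij,1},\dots,x_{ij,\ell-1},b_{ij}$, all owned by $i$. It also has a *child* tree of height $s-1$ attached to $i$, with port $\pi_{ij}$. For fixed $i$, the children are identical copies. We call the branches with $j\ne i$ *decoys*.

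On branch $(i,j)$, let $\xi_0=a_{i,H}$ if $j=i$, and $\xi_0=0$ otherwise. Let $\xi_t=\sqrt\ell\,x_{ij,t}$ for $0<t<\ell$, and $\xi_\ell=b_{ij}$. Define

$$\phi_{ij}=\ell\sum_{t=1}^\ell(\xi_t-\xi_{t-1})^2-(\xi_\ell-\xi_0)^2 .$$

This quadratic form is nonnegative, and it vanishes when $\xi_t$ is affine in $t$.

The matrix $J_s$ is the direct sum of the children's matrices plus two terms. The first is the symmetric matrix of the quadratic form

$$\nu\sum_{k,t}a_{k,t}^2+\nu\sum_{i,j}b_{ij}^2+\sum_{i,j}\phi_{ij}.$$

The second is the skew-symmetric matrix

$$\sum_{k,\,t<H}a_{k,t}\wedge a_{k,t+1}+\sum_i\sqrt{p_i}\,\tilde a_i\wedge b_{ii}+\sum_{i,j}b_{ij}\wedge\pi_{ij}+\sum_{i\ne j}\frac{\sqrt{w_{ij}}}\delta\,b_{ij}\wedge(\bar a_j-\tilde a_i). \tag{B.5}$$

The symmetric part couples only coordinates with the same owner. The skew part couples only adjacent players.

Define $z_s^*$ by $a_{k,t}=\sqrt{p_k}\lambda^{t-1}$ and $b_{ii}=\sqrt{p_i}\lambda^H$. On branch $(i,i)$, let $\xi$ be affine and let the child equal $\sqrt{p_i}\lambda^{H+1}z_{s-1}^*$. Set all decoys to zero.

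At this point every $\phi_{ij}$ has zero gradient, and both factors in each term of the last sum of (B.5) vanish. The remaining equations in (B.4) follow by induction from $\nu+\lambda=1/\lambda$ and $\sum_iw_{ij}=p_j$. The norms $\|z_s^*\|^2$ increase to a finite limit that is at least $1/(1-\lambda^2)$.

The symmetric and skew parts of $J_s$ satisfy

$$\tfrac\nu2I\preceq D_s\preceq5\ell^2I,\qquad \|S_s\|\le3/\delta. \tag{B.6}$$

For the upper bound on $D_s$, use $\phi_{ij}\le4\ell\sum_t\xi_t^2$ and $1/\lambda\le2$.

For the lower bound, let $e_t$ be $\xi_t$ minus the affine interpolant of $\xi_0$ and $\xi_\ell$. Then $\phi_{ij}=\ell\sum_t(e_t-e_{t-1})^2\ge4\max_te_t^2$. Hence

$$\sum_tx_{ij,t}^2\le\phi_{ij}/2+\xi_0^2+\xi_\ell^2 .$$

Each endpoint coordinate belongs to only one branch, so the lower bound follows.

For $S_s$, note that

$$\sum_ip_i\tilde a_i^2+\sum_{i,j}w_{ij}(\bar a_j-\tilde a_i)^2=\sum_ka_{k,H}^2 .$$

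Taken over the whole tree, the first three sums in (B.5) therefore form a block tridiagonal matrix with zero diagonal blocks and contractions off the diagonal. Its norm is at most $2$. The last sum contributes a direct sum of matrices of norm at most $1/\delta$. This proves (B.6).

**Step (v): Information moves slowly.** Take an admissible sequence for $(J_s,\pi/\lambda)$, extended by zeros if necessary. Put

$$\mathcal V=\operatorname{span}\{\mathbf 1,\bar a(z^1),\dots,\bar a(z^{\ell-1})\},$$

$$\mathcal U_i=\Big\{\Big(\sqrt{p_i}\,a_i,\ \big(\sqrt{w_{ij}}\,a_j/\delta\big)_{j\ne i}\Big):a\in\mathcal V\Big\}\subset\mathbb R^{\mathcal N_i}.$$

Identify the branches of player $i$, including their children, with $\mathcal B_i\otimes\mathbb R^{\mathcal N_i}$, where $\mathcal B_i$ is the space of one branch. Let $\mathcal F_t$ be spanned by the relay coordinates and by all $x_{ii,1},\dots,x_{ii,t}$. We claim that

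$$\mathcal M_t\subset\mathcal F_t+\bigoplus_i\mathcal B_i\otimes\mathcal U_i\qquad(0\le t\le\ell-1). \tag{B.7}$$

Both summands are invariant under the player projections, and the claim holds for $t=0$. For the induction step, write $z^t=z'+z''$ according to (B.7) at time $t-1$.

The compression of $J_s$ to a branch $(i,j)$ does not depend on $j$, and distinct branches do not interact. So $J_sz''\in\mathcal F_0+\bigoplus_i\mathcal B_i\otimes\mathcal U_i$.

The vector $z'$ vanishes on every $x_{ii,\ell-1}$. Thus $J_sz'$ lies in $\mathcal F_t$, except for the entries

$$\sqrt{p_i}\,(\bar a_i-\tilde a_i)\ \text{ at } b_{ii},\qquad \sqrt{w_{ij}}\,(\bar a_j-\tilde a_i)/\delta\ \text{ at } b_{ij}\ (j\ne i).$$

The term $\sqrt{p_i}\,\bar a_i$ comes from the negative square in $\phi_{ii}$. These entries form a vector of $\mathcal U_i$, because $\bar a(z')=\bar a(z^t)$ and $\bar a-\tilde a_i\mathbf 1\in\mathcal V$. This proves (B.7).

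Choose an orthonormal basis of $\mathbb R^{\mathcal N_i}$ adapted to $\mathcal U_i\oplus\mathcal U_i^\perp$. For a basis vector $u$, let

$$\Pi_{i,u}z=\sum_ju_j\,z_{\text{child}(i,j)} .$$

This map respects the player blocks, and $\Pi_{i,u}J_sz-J_{s-1}\Pi_{i,u}z$ is a multiple of the child's port. Hence $(\Pi_{i,u}z^t)$ is admissible for the child, and $\Pi_{i,u}\mathcal M_t$ lies in the child's space at time $t$.

If $u\perp\mathcal U_i$, then (B.7) gives $\Pi_{i,u}z^t=0$ for $t\le\ell$. After deleting these zeros, $\Pi_{i,u}\mathcal M_t$ lies in the child's space at time $t-\ell$. We call such a pair $(i,u)$ *delayed*.

We have $\Pi_{i,u}z_s^*=u_i\sqrt{p_i}\,\lambda^{H+1}z_{s-1}^*$, and the weights $p_iu_i^2$ sum to one. If $i$ is blocked, (B.3) says that every unit vector of $\mathcal U_i$ has squared $i$th entry at most $1/2$. Thus $\sum_{u\perp\mathcal U_i}u_i^2\ge1/2$. Since $\dim\mathcal V\le\ell$ and $w$ is hard, the delayed pairs have total weight at least $1/48$.

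For an integer $q\ge0$, let $E_s(q)$ be the infimum of $\operatorname{dist}(z_s^*,\mathcal M_{q\ell-1})^2$ over all attachments and admissible sequences. It is nonincreasing in $q$, and $E_s(0)=\|z_s^*\|^2$. With $x=\lambda^{2H+2}$, we have shown that

$$E_s(q)\ge x\Big[\tfrac1{48}E_{s-1}(q-1)+\tfrac{47}{48}E_{s-1}(q)\Big]\qquad(q\ge1).$$

Let $E(q)=\liminf_{s\to\infty}E_s(q)$. Rearranging and using Bernoulli's inequality,

$$E(q)\ge\frac{E(q-1)}{1+48(1/x-1)}\ge x^{48}E(q-1).$$

Take $q=\lfloor T/\ell\rfloor+1$. For large $s$, every admissible sequence then satisfies

$$\operatorname{dist}(z_s^*,\mathcal M_T)^2\ge\tfrac12\lambda^{96(H+1)(T/\ell+1)}\|z_s^*\|^2. \tag{B.8}$$

**Step (vi): Scaling.** Put

$$\beta=\min\Big\{\frac{c\delta}3,\ \frac L{5\ell^2}\Big\},\qquad K_0=\frac{\beta\ell}{96(H+1)\mu}.$$

Lemma 3 gives $\ell\delta\ge\theta/8$ and $\rho/\ell\ge\theta$. Hence $\beta\ell\ge c\theta/24$, and $K_0\ge c\theta/(CR_0\mu)$.

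If $\beta<96(H+1)\mu$, then $K_0\le\ell\sqrt{\beta/\mu}\le\sqrt{L/\mu}$, and Step (ii) already gives the required bound.

Otherwise, choose $\lambda$ so that $\nu=2\mu/\beta$, and take $J=\beta J_s$ and $g=\beta\pi/\lambda$. By (B.6), this game satisfies Assumption 1 on $\Gamma$. Moreover,

$$g^\top z^*=\frac{2\mu}{1-\lambda^2},\qquad \log\frac1\lambda\le\frac\nu2=\frac\mu\beta .$$

So (B.8) yields (B.2) with this $K_0$.

The largest of the three lower bounds is at least their average, which proves the theorem. □
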